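# Uniform observability and stabilization of multi-layer Mead–Marcus cantilevers on arbitrary meshes by a complete order reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** A cantilevered Mead–Marcus sandwich beam with constant coefficients, any number of layers and a single tip velocity sensor is considered. The model is written as a system of first order in space, and every equation is discretized by Gauss collocation. Without filtering or numerical viscosity, the reduced model is shown to be observable, and exponentially stable under tip damping, on every mesh and for all polynomial degrees. The estimates involve only absolute constants, the length, the feedback gain and one wave speed. They extend to the midpoint rule in time if a conservative shear compliance $(\tau/h)^2$ is added, where $\tau$ is the time step and $h$ is an effective mesh size. The estimates are then uniform for $\tau=O(h)$, and the scheme converges under refinement for $\tau=o(h)$. The semi-discrete models are also uniformly observable in arbitrarily short time, and their closed-loop decay rates converge to the exact rate of the beam.

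## 1. Introduction

A sandwich beam is a stack of stiff layers bonded by compliant cores which deform in shear. In the Mead–Marcus theory [16, 20], only the transverse inertia is retained. Let $z$ be the deflection and let $\vec\phi$ collect the shear angles of the $m$ cores. A cantilever driven by a tip force $F$ satisfies

$$
\begin{cases}
\ddot z+z''''-\mathbf B^T\vec\phi\,'=0,\qquad -\mathbf C\vec\phi\,''+\mathbf P\vec\phi=-\mathbf Bz''', & 0<x<L,\\
z=z'=0,\quad \vec\phi=0, & x=0,\\
z''=0,\quad \vec\phi\,'=0,\quad \mathbf B^T\vec\phi-z'''=F, & x=L.
\end{cases}\tag{1.1}
$$

Here $\mathbf B\in\mathbb R^m$ is constant, and $\mathbf C,\mathbf P$ are constant symmetric positive definite matrices. The choice $\mathbf B=0$ gives the Euler–Bernoulli beam. The sensor measures $y(t)=\dot z(L,t)$, and the feedback is $F=-\xi y$.

Standard discretizations of such models create slow high-frequency waves which the sensor misses [3, 17]. For the wave equation, mixed finite elements remove this defect [4], also on non-uniform meshes [9]. Aydın [1] has recently characterized the nodal schemes for the wave equation which are uniformly observable on every mesh, and Gauss collocation of every order is among them. For beams, an order-reduced scheme on uniform meshes is due to Liu and Guo [19], and the fully clamped case is treated in [2]. The general results on time discretization use either numerical viscosity [11] or frequencies below $O(1/\tau)$ [10]. For $N$ unfiltered beam modes, the latter means $\tau=O(N^{-2})$.

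The starting point of this paper is the work of Özer and Aydin [21]. They obtain uniform observability of an order-reduced scheme for (1.1) with one core, $L=1$, a uniform mesh and $T>6$, under the large shear condition $C/P-h^2/4\ge 5B^2/(2P)$. They ask for more layers, shorter times, uniform stabilization, and the removal of that condition.

The scheme in [21] averages some of the equations and staggers the others. The scheme studied here is different: all equations are reduced to first order and treated alike. The following results are proved for it.

- Observability and exponential stability hold with absolute constants for all laminates (1.1), all meshes and all polynomial degrees. The dependence on the gain is optimal up to an absolute factor (Theorem 5.1).
- The same theorem covers a fully discrete scheme with an added compliance $(\tau/h)^2$. On uniform meshes with $N$ degrees of freedom, its estimates are uniform for $\tau=O(1/N)$. A count of the samples shows that this order is the best possible.
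- The semi-discrete models are uniformly observable in any time $T>0$, with a cost of order $e^{KL^2/T}$ (Theorem 5.2).
- For a fixed beam and gain, the decay rates of the semi-discrete models converge to that of (1.1) along every refining sequence of meshes (Theorem 6.2).

We know of no earlier result of this type on arbitrary meshes, even for a single layer.

The difficulty which is absent from [1, 9] is that a laminate carries up to $m+1$ evanescent waves besides the propagating one. An evanescent wave which the mesh does not resolve may cross the whole beam without decaying, and it could then cancel the propagating wave at the sensor. Two facts exclude this. Sum rules show that a cancellation requires equal wavenumbers, and at equal wavenumbers the two waves cross the mesh in phase.

Throughout the paper, $K$ denotes a positive absolute constant which may change from line to line.

## 2. The Stiffness Law and Well-posedness

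The PDE and its reductions are treated together. Let $X$ be either $L^2(0,L)$ or one of the piecewise polynomial spaces of Section 3. Let $\Pi$ be the orthogonal projection onto $X$, let $\mathbf 1$ be the constant function $1$, and define

$$
Y=\{v\in H^1(0,L):v'\in X\},\qquad Vf=\Pi\int_0^x f\quad(f\in X).
$$

Then $V+V^*=\langle\cdot,\mathbf 1\rangle\mathbf 1$. For $v,\tilde v\in Y$,

$$
\Pi v=v(0)\mathbf 1+Vv'=v(L)\mathbf 1-V^*v',\qquad
\langle v',\Pi\tilde v\rangle+\langle\Pi v,\tilde v'\rangle=\big[v\,\overline{\tilde v}\,\big]_0^L.\tag{2.1}
$$

The operators $V,V^*$ are injective (see Section 3 for the discrete case), and $\|V\|\le1/k_*$ with $k_*=\pi/(2L)$. Hence $A:=(VV^*)^{-1}\ge k_*^2$. For the PDE, $A=-d^2/dx^2$ with the conditions $v(0)=v'(L)=0$.

For $\varepsilon\ge0$, consider the following system for unknowns with components in $Y$:

$$
\begin{cases}
z'=\Pi(\theta+\varepsilon Q),\qquad \theta'=\Pi\kappa,\qquad \kappa'=\Pi(\mathbf B^T\vec\phi-Q),\qquad Q'=\Pi\ddot z,\\
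\mathbf C\vec\phi\,'=\Pi(\vec\chi+\mathbf B\kappa),\qquad \vec\chi\,'=\mathbf P\,\Pi\vec\phi,\\
(z,\theta,\vec\phi)(0)=0,\qquad(\kappa,\vec\chi)(L)=0,\qquad Q(L)=F.
\end{cases}\tag{2.2}
$$

For $\Pi=I$ and $\varepsilon=0$, this is (1.1). The shear compliance $\varepsilon$ is used only in the fully discrete scheme.

Call a nonzero function of the form

$$
\Phi(s)=g_0s+\sum_j\frac{g_js}{s+p_j},\qquad g_0,g_j\ge0,\quad p_j>0,
$$

with finitely many terms, a *stiffness law*. On $(0,\infty)$, it is increasing and concave, and $\Phi(s)/s$ is non-increasing.

**Lemma 2.1.** *The functions*

$$
\Phi_0(s)=s+s\,\mathbf B^T(s\mathbf C+\mathbf P)^{-1}\mathbf B,\qquad \Phi_\varepsilon=\frac{\Phi_0}{1+\varepsilon\Phi_0}
$$

*are stiffness laws. In terms of the slope $u=z'$ and $\Phi=\Phi_\varepsilon$, the system (2.2) reads*

$$
V^*V\ddot u+\Phi(A)u=F\mathbf 1,\qquad \zeta:=z(L)=\langle u,\mathbf 1\rangle.\tag{2.3}
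$$

*Proof.* For $\Phi_0$, diagonalize $\mathbf C$ and $\mathbf P$ simultaneously. The real rational function $\Phi_\varepsilon$ preserves the upper half-plane, is finite on $[0,\infty)$ and vanishes at $0$. Its partial fraction expansion therefore has the required form.

By (2.1), $\Pi\theta=-VV^*\kappa'$ and $\mathbf C\Pi\vec\phi=-VV^*\mathbf P\Pi\vec\phi+\mathbf B\Pi\theta$. Thus

$$\kappa'=-A\Pi\theta,\qquad (\mathbf CA+\mathbf P)\Pi\vec\phi=\mathbf BA\Pi\theta .$$

It follows that $\Pi Q=\Phi_0(A)\Pi\theta=\Phi_\varepsilon(A)u$. Finally, $\Pi Q=F\mathbf 1-V^*\Pi\ddot z$ and $\Pi z=Vu$. These formulas also recover all the unknowns from $u$. ∎

The energy of (2.3) and the basic wave speed are

$$
E=\tfrac12\|V\dot u\|^2+\tfrac12\langle\Phi(A)u,u\rangle,\qquad c=\Phi(k_*^2)^{1/2}.
$$

Let $W=\Phi(A)^{-1}$, and choose the state $\mathbf x=(W^{-1/2}u,V\dot u)\in X^2$, so that $\|\mathbf x\|^2=2E$. With $F=-\xi\dot\zeta$ and $\xi\ge0$, the equation (2.3) becomes $\dot{\mathbf x}=\mathcal A\mathbf x$, where

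$$
\mathcal A^{-1}=\begin{bmatrix}0&-W^{1/2}V^*\\ VW^{1/2}&0\end{bmatrix}-\xi\langle\cdot,d\rangle d,\qquad d=(W^{1/2}\mathbf 1,0).\tag{2.4}
$$

The operator (2.4) is compact and dissipative, and both it and its adjoint are injective. Hence $\mathcal A$ has compact resolvent and generates a contraction semigroup.

The undamped modes solve $\Phi(A)u_n=\omega_n^2V^*Vu_n$, where $0<\omega_1\le\omega_2\le\cdots$. They are chosen real, with $(Vu_n)$ an orthonormal basis of $X$. Put $\zeta_n=\langle u_n,\mathbf 1\rangle$. Since $\Phi(A)\ge c^2$,

$$
\omega_1\ge k_*c,\qquad R:=\langle W\mathbf 1,\mathbf 1\rangle=\sum_n\frac{\zeta_n^2}{\omega_n^2}\le\frac L{c^2}.\tag{2.5}
$$

The transfer function from $F$ to $y=\dot\zeta$ is

$$
G(\lambda)=\sum_n\frac{\zeta_n^2\lambda}{\lambda^2+\omega_n^2},\qquad G(i\omega)=iM(\omega),\qquad M(\omega)=\sum_n\frac{\zeta_n^2\,\omega}{\omega_n^2-\omega^2}.
$$

## 3. Discretization by the Complete Order Reduction

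Divide $[0,L]$ into finitely many cells of arbitrary lengths $h_j$, and choose arbitrary integers $r_j\ge1$. These data are called a *mesh*. Let $X$ consist of the functions which are polynomials of degree less than $r_j$ on the $j$th cell. Its dimension is $N=\sum r_j$, and $Y$ is the space of continuous piecewise polynomials of degrees at most $r_j$.

For $v\in Y$, the difference $v-\Pi v$ is, on each cell, a multiple of the Legendre polynomial of degree $r_j$. Therefore (2.2) is collocation at the Gauss points. For $r_j=1$, it is the box scheme, in which derivatives are cell differences and projections are cell averages. Legendre polynomials do not vanish at the ends of a cell. So $\Pi v=0$ and $v(0)=0$ imply $v=0$, which shows that $V$ is injective.

Define the *effective mesh size* $h$ by

$$
\frac L{h^2}=\sum_j\frac{r_j^2}{h_j}.
$$

By the Cauchy–Schwarz inequality, $h\le L/N$, with equality if $h_j/r_j$ is constant. For a time step $\tau\ge0$, we always take

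$$
\varepsilon=\frac{\tau^2}{h^2},\qquad\text{so that}\qquad \frac1{c^2}=\frac1{\Phi_0(k_*^2)}+\frac{\tau^2}{h^2}.\tag{3.1}
$$

The *semi-discrete model* is the case $\tau=0$, with continuous time. For $\tau>0$, the *fully discrete model* is

$$
\frac{\mathbf x^{n+1}-\mathbf x^n}\tau=\mathcal A\,\frac{\mathbf x^{n+1}+\mathbf x^n}2 .\tag{3.2}
$$

In this case, $y(t)$ denotes the step function with the value $y_n=(\zeta^{n+1}-\zeta^n)/\tau$ on $(n\tau,(n+1)\tau)$. The energy $E(t)$ is the piecewise linear interpolant of $\frac12\|\mathbf x^n\|^2$.

Put $\omega_{-n}=-\omega_n$. In orthonormal modal coordinates,

$$
\mathcal A=\mathcal A_0-\xi bb^*,\qquad \mathcal A_0=\operatorname{diag}(i\omega_n)_{0<|n|\le N},\qquad b_{\pm n}=\zeta_n/\sqrt2.\tag{3.3}
$$

The output is $y=b^*\mathbf x$, or $y_n=b^*(\mathbf x^n+\mathbf x^{n+1})/2$. Consequently, both models satisfy

$$
E(t)=E(0)-\xi\int_0^t|y|^2\,dt.\tag{3.4}
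$$

In particular, neither model has any numerical dissipation.

## 4. Propagating and Evanescent Waves on an Arbitrary Mesh

This section applies to every stiffness law $\Phi$, both on a mesh and for $X=L^2(0,L)$. For $\operatorname{Re}\mu\ge0$, let $v_\mu\in Y$ solve

$$v_\mu'=-\mu\Pi v_\mu,\qquad v_\mu(0)=1.$$

Define, for $k>0$,

$$
S(\mu)=v_\mu(L),\qquad\delta(k)=\|\Pi v_{ik}\|^2,\qquad\Lambda(k)=\sum_j\min\Big\{h_j,\frac{r_j^2}{h_jk^2}\Big\}.
$$

For the PDE, $S(\mu)=e^{-\mu L}$ and $\delta=L$, and we set $\Lambda=L$. In both cases, for $k,\mu>0$,

$$
\Lambda(k)\le L,\qquad \Lambda(\mu)\le\max\{1,k^2/\mu^2\}\,\Lambda(k).\tag{4.1}
$$

We use the following classical facts on Gauss methods [15, Sections IV.3–IV.5]. The polynomial

$$
P_r(z)=\sum_{j=0}^r\frac{(2r-j)!}{j!\,(r-j)!}z^j=z^r+r(r+1)z^{r-1}+\cdots
$$

has all its zeros in the open left half-plane. The function $v_\mu$ exists and is unique, and its value is multiplied by $P_{r_j}(-\mu h_j)/P_{r_j}(\mu h_j)$ across the $j$th cell.

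By (2.1),

$$
1-S(\mu)\overline{S(\tilde\mu)}=(\mu+\overline{\tilde\mu})\langle\Pi v_\mu,\Pi v_{\tilde\mu}\rangle.\tag{4.2}
$$

Thus $|S(ik)|=1$, and $-1<S(\mu)<1$ for $\mu>0$. The absence of reflections on non-uniform meshes goes back to [14], and the bound $\delta\le L$ below is the group velocity bound of [1, Proposition 4.2]. The beam also needs part (c).

**Lemma 4.1.** *For all $k,\mu>0$:*

(a) $\delta(k)\le\min\{L,64\Lambda(k)\}$;

(b) $1-8\mu\Lambda(\mu)\le S(\mu)^2\le\exp\big(-\tfrac4{25}\mu\Lambda(\mu)\big)$;

(c) *if $k/2\le\mu\le2k$, then* $|S(ik)-S(\mu)|\le90\,(1-S(\mu)^2)$.

*Proof.* Parts (a) and (b) are clear for the PDE, so consider a mesh.

First, the zeros of $P_r$ have modulus at most $4r$. Sharper bounds are known [6], but a short proof is available. The equation $zP_r''-(z+2r)P_r'+rP_r=0$ shows that the zeros are simple. Let $z=-a+i\tilde a$ be a zero of largest modulus, and put $q_j=z/(z-z_j)$ for the other zeros $z_j$. Then $\operatorname{Re}q_j\ge\frac12$. The differential equation and its derivative give

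$$
\sum q_j=\frac{zP_r''}{2P_r'}=\frac{z+2r}2,\qquad
\sum q_j^2=\Big(\frac{zP_r''}{2P_r'}\Big)^2-\frac{z^2P_r'''}{3P_r'}=-\frac{(z+2r)^2}{12}+\frac{r(z+2)}3.
$$

The first identity gives $0<a\le r+1$. Since $\operatorname{Re}\sum q_j^2\le(\sum\operatorname{Re}q_j)^2$, the second gives $\tilde a^2\le4(2r-a)^2+4r(a-2)$. Hence $|z|^2\le16r^2+a(5a-12r)\le16r^2$.

Next, fix a cell of length $h_j$ and degree $r$. Let $\delta_j,\Lambda_j$ be its contributions to $\delta,\Lambda$. Its factor in $S$ is $\prod_\nu(\nu-\mu)/(\bar\nu+\mu)$, where

$$
\operatorname{Re}\nu>0,\qquad|\nu|\le\frac{4r}{h_j},\qquad\sum_\nu\operatorname{Re}\nu=\frac{r(r+1)}{h_j}.
$$

Applying (4.2) on this cell and letting $\mu=\tilde\mu\to ik$ yields

$$
\delta_j(k)=\sum_\nu\frac{2\operatorname{Re}\nu}{|\nu-ik|^2},\qquad \sum_\nu\frac{2\operatorname{Re}\nu}{|\nu|^2}=\delta_j(0)=h_j.
$$

Place the cell at $(0,h_j)$, and write $v=v_{ik}=\Pi v+\varphi$, where $\varphi$ is a multiple of the Legendre polynomial of degree $r$. Then $(|v|^2)'=2\operatorname{Re}(v'\bar\varphi)$, and $xv'-r\varphi$ has degree less than $r$. Since $|v(h_j)|=1$,

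$$
h_j-\int|v|^2=\int x\,(|v|^2)'=2r\int|\varphi|^2\ge0 .
$$

Thus $\delta_j\le h_j$. If $k\le8r/h_j$, then $h_j\le64\Lambda_j(k)$. Otherwise $|\nu-ik|\ge k/2$, and $\delta_j(k)\le16\Lambda_j(k)$. This proves (a).

For (b), note that $S(\mu)^2=\prod(1-d_\nu)$ over all cells, where $d_\nu=4\mu\operatorname{Re}\nu/|\mu+\nu|^2\in(0,1]$. On the fixed cell,

$$\max\{\mu,|\nu|\}\le|\mu+\nu|\le5\max\{\mu,r/h_j\}.$$

Therefore $\frac4{25}\mu\Lambda_j(\mu)\le\sum_\nu d_\nu\le8\mu\Lambda_j(\mu)$, and (b) follows.

Part (c) is trivial if $S(\mu)^2<\frac12$. Otherwise, (b) gives $\mu\Lambda(\mu)\le\frac{25}2(1-S(\mu)^2)$. Also $\delta(k)\le256\Lambda(\mu)$ by (a) and (4.1). By (4.2) and the Cauchy–Schwarz inequality,

$$
|S(ik)-S(\mu)|^2=|1-S(ik)S(\mu)|^2\le(k^2+\mu^2)\,\delta(k)\,\frac{1-S(\mu)^2}{2\mu}\le8000\,(1-S(\mu)^2)^2.\qquad∎
$$

For a frequency $\omega>0$, define the wavenumber $k>0$ by $\omega^2=k^2\Phi(k^2)$. It increases with $\omega$. The next lemma separates one propagating wave from a positive mixture of evanescent waves. A related decomposition for complete Bernstein functions of the Laplacian is used in [18].

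**Lemma 4.2.** *There are finitely many numbers $s_0=k^2$ and $s_\ell=-\rho_\ell^2k^2$, with $\rho_\ell>0$ for $\ell\ge1$, and weights $w_\ell>0$ such that*

$$
\frac1{\Phi(s)-\omega^2/s}=\frac1{\omega^2}\sum_{\ell\ge0}\frac{w_\ell s_\ell}{1-s_\ell/s}.\tag{4.3}
$$

*Moreover,*

$$
\sum_{\ell\ge0}w_\ell=1,\qquad w_0=\Big(1+\frac{k^2\Phi'(k^2)}{\Phi(k^2)}\Big)^{-1}\ge\frac12,\qquad\sum_{\ell\ge1}w_\ell\rho_\ell^{\pm2}\le w_0.\tag{4.4}
$$

*Proof.* The real rational function $H(s)=\Phi(s)-\omega^2/s$ preserves the upper half-plane. Its zeros $s_\ell$ are therefore real, with $H'(s_\ell)>0$. The only non-negative one is $k^2$. With $w_\ell=\omega^2/(s_\ell^2H'(s_\ell))$,

$$
\frac1{H(s)}=\frac1{\Phi(\infty)}+\frac1{\omega^2}\sum_{\ell\ge0}\frac{w_\ell s_\ell^2}{s-s_\ell}.
$$

Near $0$, we also have $1/H(s)=-s/\omega^2+O(s^3)$. Comparing the first three Taylor coefficients gives

$$\sum w_\ell s_\ell=\frac{\omega^2}{\Phi(\infty)}\ge0,\qquad \sum w_\ell=1,\qquad \sum \frac{w_\ell}{s_\ell}=0.$$

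These identities and $s\Phi'(s)\le\Phi(s)$ prove (4.3) and (4.4). ∎

Put $\eta=2w_0-1\ge0$. Call an index $\ell\ge1$ *near* if $\frac12\le\rho_\ell\le2$, and *far* otherwise. By (4.4),

$$
\sum_{\ell\ge1}w_\ell(\rho_\ell+\rho_\ell^{-1})^2\le2,\qquad\sum_{\ell\ge1}w_\ell(\rho_\ell-\rho_\ell^{-1})^2\le2\eta,\qquad\sum_{\rm far}w_\ell\le\eta.\tag{4.5}
$$

The following estimate is the basis of all the results. It bounds the energy of a harmonic motion by its tip velocity and tip force.

**Theorem 4.3.** *Let $\omega>0$, and let the real pair $(u,F)$ satisfy $\Phi(A)u-\omega^2V^*Vu=F\mathbf 1$. Put $\zeta=\langle u,\mathbf 1\rangle$. Then*

$$
\mathcal E:=\omega^2\|Vu\|^2+\langle\Phi(A)u,u\rangle\le K\Lambda(k)\Big(\omega^2\zeta^2+\frac{F^2}{\Phi(k^2)}\Big).\tag{4.6}
$$

*Proof.* **Step 1: decomposition into waves.** Let $q=F+\omega^2\langle Vu,\mathbf 1\rangle$. From $V+V^*=\langle\cdot,\mathbf 1\rangle\mathbf 1$, we get $V^*Vu-VV^*u=\langle Vu,\mathbf 1\rangle\mathbf 1-\zeta V\mathbf 1$. Hence

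$$
(\Phi(A)-\omega^2A^{-1})u=q\mathbf 1-\omega^2\zeta V\mathbf 1.
$$

For $\ell\ge1$, define $u^\ell\in X$ by

$$
(I-s_\ell VV^*)u^\ell=\frac{w_\ell s_\ell}{\omega^2}\,(q\mathbf 1-\omega^2\zeta V\mathbf 1),\tag{4.7}
$$

and put $u^0=u-\sum_{\ell\ge1}u^\ell$. Multiply (4.3) by $(1-k^2/s)H(s)$ and apply the resulting identity, with $s=A$, to $u$. This shows that (4.7) also holds for $\ell=0$.

Define $Z_\ell,U_\ell\in Y$ by

$$
Z_\ell'=u^\ell,\quad Z_\ell(L)=w_\ell\zeta,\qquad U_\ell'=-s_\ell\Pi Z_\ell,\quad U_\ell(0)=w_\ell s_\ell q/\omega^2.
$$

By (2.1) and (4.7), $\Pi U_\ell=u^\ell=Z_\ell'$. The sum $\sum Z_\ell$ has derivative $u$ and the value $\zeta$ at $L$. The sum $\sum\omega^2U_\ell/s_\ell$ has the value $q$ at $0$. It follows that

$$
\sum Z_\ell(0)=0,\quad\sum\Pi Z_\ell=Vu,\quad\sum\frac{\omega^2}{s_\ell}U_\ell(L)=F,\quad\sum\frac{\omega^2}{s_\ell}\Pi U_\ell=\Phi(A)u.\tag{4.8}
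$$

Normalize the forces at the two ends by $p=kq/\omega^2$ and $f=kF/\omega^2$.

**Step 2: the evanescent waves.** Let $\ell\ge1$ and $\mu=\rho_\ell k$. The functions $v^\pm=Z_\ell\pm U_\ell/\mu$ satisfy $(v^\pm)'=\pm\mu\Pi v^\pm$. Thus $v^-(L)=S(\mu)v^-(0)$. Pairing $v^+$ with $v_\mu$ in (2.1) gives $v^+(0)=S(\mu)v^+(L)$. Put

$$
\alpha_\ell=\frac{2S(\mu)}{1+S(\mu)^2},\qquad\beta_\ell=\frac{1-S(\mu)^2}{1+S(\mu)^2}.
$$

For the PDE, these are $\operatorname{sech}\mu L$ and $\tanh\mu L$. Since $U_\ell(0)/\mu=-w_\ell\rho_\ell p$, solving the two relations gives

$$
Z_\ell(0)=w_\ell(\alpha_\ell\zeta+\beta_\ell\rho_\ell p),\qquad U_\ell(L)/\mu=w_\ell(\beta_\ell\zeta-\alpha_\ell\rho_\ell p).\tag{4.9}
$$

By (2.1) again,

$$
N_\ell^2:=\|\Pi Z_\ell\|^2+\frac{\|\Pi U_\ell\|^2}{\mu^2}=\frac{[Z_\ell U_\ell]_0^L}{\mu^2}=\frac{\beta_\ell}\mu\,w_\ell^2(\zeta^2+\rho_\ell^2p^2).
$$

Lemma 4.1(b), (4.1) and $\beta_\ell\le1$ give

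$$\beta_\ell/\mu\le\max\{1,\rho_\ell^{-2}\}\min\{8\Lambda(k),1/k\}.$$

By the first inequality in (4.5),

$$
\mathcal N:=\sum_{\ell\ge1}(\rho_\ell+\rho_\ell^{-1})N_\ell\le K\min\{\Lambda(k),1/k\}^{1/2}(|\zeta|+|p|).\tag{4.10}
$$

**Step 3: the propagating wave.** Define

$$
\alpha=\sum_{\ell\ge1}w_\ell\alpha_\ell,\qquad\beta=\sum_{\ell\ge1}w_\ell\beta_\ell\rho_\ell,\qquad\gamma=\sum_{\ell\ge1}w_\ell\beta_\ell/\rho_\ell.
$$

By (4.4), $|\alpha|\le1-w_0$ and $0\le\beta,\gamma\le\sqrt{w_0(1-w_0)}\le\frac12$. The function $v=Z_0+iU_0/k$ satisfies $v'=-ik\Pi v$. By (4.8) and (4.9),

$$
v(0)=-(\alpha\zeta+\beta p)+iw_0p,\qquad v(L)=w_0\zeta+i(f+\gamma\zeta-\alpha p).
$$

The relation $v(L)=S(ik)v(0)$ therefore becomes

$$
i\Delta\,p=\big(w_0+i\gamma+\alpha S(ik)\big)\zeta+if,\qquad\Delta:=S(ik)(w_0+i\beta)+\alpha.\tag{4.11}
$$

**Step 4: no cancellation.** There are two lower bounds for $|\Delta|$. The first compares sizes:

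$$
|\Delta|\ge\sqrt{w_0^2+\beta^2}-(1-w_0)\ge\eta+\beta^2/3.
$$

The second compares phases. For a near index, Lemma 4.1(c) and $|\alpha_\ell-S(\rho_\ell k)|\le\beta_\ell$ give

$$|S(ik)-\alpha_\ell|\le181\beta_\ell\le362\beta_\ell\rho_\ell .$$

For a far index, this difference is at most $2$. By (4.5), $|\alpha-(1-w_0)S(ik)|\le362\beta+2\eta$, and so

$$
|\Delta|\ge1-362\beta-2\eta.
$$

If $\eta\le1/8$ and $\beta\le1/1448$, the second bound gives $|\Delta|\ge\frac12$. Otherwise, the first gives $|\Delta|\ge10^{-7}$. By (4.11),

$$
|p|\le K(|\zeta|+|f|).\tag{4.12}
$$

**Step 5: the energy.** By (4.8), each of

$$Vu-\Pi Z_0,\qquad \frac{u-\Pi U_0}{k},\qquad \frac{k}{\omega^2}\Phi(A)u-\frac{\Pi U_0}{k}$$

has norm at most $\mathcal N$. Therefore

$$
\Big|\frac{\mathcal E}{\omega^2}-\|\Pi v\|^2\Big|\le4\mathcal N\|\Pi v\|+2\mathcal N^2,\qquad
\|\Pi v\|^2=\delta(k)\big[w_0^2\zeta^2+(f+\gamma\zeta-\alpha p)^2\big].\tag{4.13}
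$$

Lemma 4.1(a), (4.10) and (4.12) now give $\mathcal E\le K\Lambda(k)\,\omega^2(\zeta^2+f^2)$. This is (4.6), since $\omega^2f^2=F^2/\Phi(k^2)$. ∎

**Corollary 4.4.** *The frequencies $\omega_n$ are simple, and $\zeta_n^2\ge1/(KL)$. For $\omega>0$ away from the poles,*

$$
0<M'(\omega)\le K\Lambda(k)\Big(M(\omega)^2+\frac1{\Phi(k^2)}\Big).\tag{4.14}
$$

*If $\Phi=\Phi_0$, then for positive indices in the first inequality and all nonzero indices in the second,*

$$
\omega_{n+1}-\omega_n\ge\frac{\sqrt{\omega_n}}{KL},\qquad|\omega_n-\omega_j|\ge\frac{|n-j|^2}{KL^2}.\tag{4.15}
$$

*Proof.* Apply (4.6) with $F=0$. No eigenfunction has $\zeta=0$, so the frequencies are simple. For $u=u_n$, we have $\mathcal E=2\omega_n^2$, which gives the bound on $\zeta_n^2$.

For $F=1$, the solution is $u=\sum\zeta_nu_n/(\omega_n^2-\omega^2)$. Then $\omega\zeta=M(\omega)$ and

$$
\mathcal E=\sum_n\zeta_n^2\frac{\omega_n^2+\omega^2}{(\omega_n^2-\omega^2)^2}=M'(\omega),\tag{4.16}
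$$

which proves (4.14).

Since $\Phi_0(k^2)\ge k^2$, we have $\Phi_0(k^2)\ge\omega$. On $(\omega_n,\omega_{n+1})$, the function $M$ increases from $-\infty$ to $\infty$, and $M'\le KL(M^2+1/\omega_n)$. Integration gives $\pi\sqrt{\omega_n}\le KL(\omega_{n+1}-\omega_n)$.

Finally, $L\sqrt{\omega_1}\ge\pi/2$ by (2.5). The first inequality in (4.15) then shows that the sequence $0,L\sqrt{\omega_1},L\sqrt{\omega_2},\dots$ has increments at least $1/K$. This implies the second inequality. ∎

## 5. Uniform Observability and Exponential Stability

**Theorem 5.1.** *There is an absolute constant $K$ with the following property. Take any laminate (1.1), any mesh and any $\tau\ge0$, with $\varepsilon$ and $c$ as in (3.1). For $\xi>0$, put*

$$
\mathcal T=L\Big(\frac1\xi+\frac\xi{c^2}\Big).
$$

(i) *Every solution with the gain $\xi>0$ satisfies*

$$
E(t)\le3e^{-t/(K\mathcal T)}E(0),\qquad t\ge0.
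$$

(ii) *Every undamped solution satisfies*

$$
\int_0^T|y|^2dt\ge\frac T{KL}\,E(0)\qquad\text{for all }T\ge\frac{KL}c.
$$

(iii) *The time scale $\mathcal T$ is optimal. For every $\xi>0$, some nonzero solution satisfies $\int_0^\infty E\,dt\ge\mathcal TE(0)/K$.*

**Remark 5.1.** The material constants enter only through $c$. Up to absolute factors, the gain which minimizes the worst-case integrated energy is $\xi=c$, on every mesh.

If $h_j/r_j$ is constant, the observation time in (ii) is comparable to $L\,\Phi_0(k_*^2)^{-1/2}+N\tau$. The term $N\tau$ cannot be avoided, since at least $2N$ samples are needed to determine a state of dimension $2N$.

*Proof.* **Step 1: a bound on the group delay.** We claim that, for all real $\omega$ away from the poles,

$$
\Big(1+\frac{\tau^2\omega^2}4\Big)M'(\omega)\le KL\big(M(\omega)^2+c^{-2}\big).\tag{5.1}
$$

Both sides are even, so let $\omega\ge0$.

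If $\omega\ge k_*c/2$, then $k\ge k_*/2$ and $\Phi(k^2)\ge c^2/4$. For $\tau>0$, the bounds $\Phi\le1/\varepsilon$ and $k^2\Lambda(k)\le L/h^2$ give

$$
\tau^2\omega^2\Lambda(k)=\tau^2\Phi(k^2)\,k^2\Lambda(k)\le L.
$$

Hence (5.1) follows from (4.14) and $\Lambda\le L$.

If $\omega\le k_*c/2$, then (2.5) and (4.16) give $M'\le3L/c^2$. Also $\tau\omega\le k_*h/2\le\pi/4$, since $\tau c\le h\le L$. This proves (5.1).

Define the reflection coefficient and its group delay by

$$
\Theta=\frac{1-\xi G}{1+\xi G},\qquad D(\omega)=\frac{2\xi M'(\omega)}{1+\xi^2M(\omega)^2},
$$

both extended continuously to the poles. Then $|\Theta(i\omega)|=1$ and $\frac d{d\omega}\Theta(i\omega)=-iD(\omega)\Theta(i\omega)$. By (5.1),

$$
\Big(1+\frac{\tau^2\omega^2}4\Big)D(\omega)\le D_*:=K\mathcal T.\tag{5.2}
$$

**Step 2: the integrated energy.** The following argument is a first-moment form of the Bernstein inequality in model spaces; see [8].

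The matrix $\mathcal A$ in (3.3) has no imaginary eigenvalue, because the $\omega_n$ are simple and no $b_n$ vanishes. Thus the solutions associated with $\mathcal A$ and with $\mathcal A^*$ decay exponentially, in continuous or discrete time. Let $y$ and $\tilde y$ be their outputs for the same initial state $\mathbf x^0$. The rank-one resolvent formula gives

$$
b^*(\lambda-\mathcal A)^{-1}=\Theta(\lambda)\,b^*(\lambda+\mathcal A^*)^{-1}.\tag{5.3}
$$

For $\tau>0$ and $|\vartheta|<\pi/\tau$, put $\omega=\frac2\tau\tan\frac{\vartheta\tau}2$. Summing geometric series in (3.2) yields

$$
\begin{aligned}
f_+(\vartheta)&:=\tau\sum_{n\ge0}y_ne^{-i\vartheta(n+1/2)\tau}=\sec\tfrac{\vartheta\tau}2\;b^*(i\omega-\mathcal A)^{-1}\mathbf x^0,\\
f_-(\vartheta)&:=\tau\sum_{n\ge0}\tilde y_ne^{i\vartheta(n+1/2)\tau}=\sec\tfrac{\vartheta\tau}2\;b^*(-i\omega-\mathcal A^*)^{-1}\mathbf x^0.
\end{aligned}
$$

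For $\tau=0$, the same formulas hold with Fourier integrals and $\omega=\vartheta\in\mathbb R$. By (5.3), $f_+=-\Theta(i\omega)f_-$. Since $d\omega/d\vartheta=1+\tau^2\omega^2/4$, the bound (5.2) gives

$$
\operatorname{Re}(if_+'\bar f_+)\le\operatorname{Re}(if_-'\bar f_-)+D_*|f_+|^2.
$$

Integrating in $\vartheta$ and using Parseval's identity,

$$
\int_0^\infty t|y|^2dt\le-\int_0^\infty t|\tilde y|^2dt+D_*\int_0^\infty|y|^2dt.
$$

Drop the negative term and use (3.4) to obtain

$$
\int_0^\infty E(t)\,dt\le D_*E(0).\tag{5.4}
$$

**Step 3: proof of (i).** Since $E$ is non-increasing, (5.4) gives $tE(t)\le D_*E(0)$. It also gives $\tau\le2D_*$, by considering the first time step. Choose $T_0\in[3D_*,5D_*]$, a multiple of $\tau$ if $\tau>0$. Then $E(T_0)\le E(0)/3$ for every solution, and (i) follows by iteration.

**Step 4: proof of (ii).** Let $y_\xi$ and $y$ be the damped and undamped outputs for the same initial state. The energy of the difference of the two solutions at time $t$ is $-\xi\operatorname{Re}\int_0^ty_\xi\,\overline{(y_\xi-y)}\,dt$. This is non-negative, so

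$$
\int_0^t|y_\xi|^2dt\le\int_0^t|y|^2dt.\tag{5.5}
$$

Take $\xi=c$. Then $T_0\le KL/c$, and (3.4) and (5.5) give $c\int_0^{T_0}|y|^2dt\ge\frac23E(0)$. The undamped energy is conserved, so this estimate can be added over $\lfloor T/T_0\rfloor$ consecutive intervals. This proves (ii).

**Step 5: proof of (iii).** The function $v=V\mathbf 1=\Pi x$ satisfies

$$
\langle v,\mathbf 1\rangle=\frac{L^2}2,\qquad\frac{L^3}4\le\|v\|^2\le\frac{L^3}3,\qquad\langle Av,v\rangle=L,\qquad\langle Vv,\mathbf 1\rangle=\frac{L^3}2-\|v\|^2\ge\frac{L^3}6.
$$

By Jensen's inequality, $\langle\Phi(A)v,v\rangle\le\frac13L^3\Phi(4/L^2)\le L^3c^2$. Using $v$ as a test function gives $R\ge L/(4c^2)$ and $\omega_1^2\le36c^2/L^2$. By (2.5), $\zeta_1^2\le36/L$.

First, start at rest from $u=W\mathbf 1$, so that $\zeta(0)=R$ and $E(0)=R/2$. Then

$$
\frac d{dt}\Big(\langle Vu,V\dot u\rangle+\frac\xi2\zeta^2\Big)=\|V\dot u\|^2-\langle\Phi(A)u,u\rangle\ge-2E.
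$$

For $\tau>0$, the identity holds for difference quotients and midpoint values. The inequality then holds after integration over a step, by convexity of the energy. In both cases,

$$\int_0^\infty E\,dt\ge\frac{\xi R}2E(0)\ge\frac{\xi L}{8c^2}E(0).$$

Second, start at rest from $u=u_1$. The undamped output satisfies $|y|^2\le2\zeta_1^2E(0)$. By (3.4) and (5.5), $E(t)\ge(1-72\xi t/L)E(0)$, and so $\int_0^\infty E\,dt\ge LE(0)/(144\xi)$. One of these two solutions proves (iii). ∎

For the semi-discrete model, the restriction on the observation time can be removed.

**Theorem 5.2.** *Let $\tau=0$. There is an absolute constant $K$ such that, for every laminate (1.1), every mesh and every $0<T\le L^2$, all undamped solutions satisfy*

$$
\int_0^T|\dot z(L,t)|^2dt\ge L\,e^{-KL^2/T}E(0).
$$

*Proof.* We use the standard construction of a biorthogonal family; see [23]. Put $T_1=T/L^2$ and $\Omega_n=L^2\omega_n$. By (4.15), $|\Omega_n-\Omega_j|\ge\varkappa|n-j|^2$ for an absolute $\varkappa>0$. After rescaling and translating time, the signal is $y=\sum a_ne^{i\Omega_nt}$ on $(-T_1/2,T_1/2)$. By Corollary 4.4, $\sum|a_n|^2\ge E(0)/(KL)$.

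Let $a=e\,(1+2\pi/\sqrt\varkappa)^2$ and $J=\lceil4a/T_1\rceil$, and define

$$
\psi_n(x)=\prod_{j\ne n}\Big(1-\frac x{\Omega_j-\Omega_n}\Big)\prod_{j\ge J}\frac{\sin(ax/j^2)}{ax/j^2}.
$$

The first product is a polynomial. Its modulus is at most

$$\prod_{j\ge1}\Big(1+\frac{|x|}{\varkappa j^2}\Big)^2\le \exp\big(2\pi\sqrt{|x|/\varkappa}\big).$$

The second product has exponential type at most $2a/J\le T_1/2$. For real $x$, all its factors have modulus at most $1$, and at least $\sqrt{a|x|/e}-J$ of them have modulus at most $1/e$. Hence $|\psi_n(x)|\le e^{J-\sqrt{|x|}}$.

The function $\psi(x)=\sum\bar a_n\psi_n(x-\Omega_n)$ satisfies $\psi(\Omega_n)=\bar a_n$. The Cauchy–Schwarz inequality and the separation of the $\Omega_n$ give $\|\psi\|_{L^2(\mathbb R)}^2\le Ke^{2J}\sum|a_n|^2$. By the Paley–Wiener theorem, $\psi(x)=\int g(t)e^{ixt}dt$ with $g$ supported in $[-T_1/2,T_1/2]$. Thus

$$
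\sum|a_n|^2=\int g\,y\,dt\le Ke^J\Big(\sum|a_n|^2\Big)^{1/2}\|y\|_{L^2(-T_1/2,T_1/2)}.
$$

Returning to the original time variable, and using $J\le K/T_1$ and $T_1\le1$, proves the theorem. ∎

## 6. Convergence and the Exact Decay Rate

In this section, the laminate and the gain $\xi>0$ are fixed. A sequence of meshes is called *refining* if $\max_jh_j/r_j\to0$. Then $\Pi\to I$ strongly. No relation between the sizes of different cells is assumed. The subscript $h$ marks the discrete quantities, and $\mathcal A$ is now the generator for the PDE (1.1).

**Lemma 6.1.** *Along a refining sequence with $\tau/h\to0$, we have $\mathcal A_h^{-1}\Pi\to\mathcal A^{-1}$ in norm. For $\mathbf x^0\in L^2(0,L)^2$, the discrete solutions with the data $\Pi\mathbf x^0$ converge to $e^{t\mathcal A}\mathbf x^0$ in the energy norm, uniformly over all times (all time steps if $\tau>0$).*

*Proof.* Extend the discrete operators by zero to $L^2(0,L)$. The Volterra operator is compact, so $V_h\to V$ in norm. The function $\varphi(t)=1/\Phi_0(1/t)$ is continuous on $[0,\infty)$, with $\varphi(0)=0$. Hence

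$$W_h=\varphi(V_hV_h^*)+\varepsilon\Pi\to W$$

in norm, and the first claim follows from (2.4).

Let $\mathcal B_h=(\mathcal A_h^{-1}-\tau/2)^{-1}$. For $\tau>0$, one step of (3.2) is the contraction $I+\tau\mathcal B_h$. Given $\mathbf x\in\operatorname{Dom}\mathcal A$, the vectors $\mathbf x_h=\mathcal B_h^{-1}\Pi\mathcal A\mathbf x$ satisfy $\mathbf x_h\to\mathbf x$ and $\mathcal B_h\mathbf x_h\to\mathcal A\mathbf x$. For contractions, this condition implies convergence of the solutions on bounded time intervals, by the Trotter–Kurtz theorem [12, Chapter 1, Theorems 6.1 and 6.5].

The estimate in Theorem 5.1(i) then passes to the PDE. It makes the convergence uniform on $[0,\infty)$. ∎

Now let $\tau=0$, and define the decay rates

$$\sigma_h=-\max\operatorname{Re}\operatorname{spec}\mathcal A_h,\qquad \sigma=-\sup\operatorname{Re}\operatorname{spec}\mathcal A.$$

**Theorem 6.2.** *We have $0<\sigma\le2\xi/L$. For the semi-discrete models along every refining sequence,*

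$$\sigma_h\to\sigma .$$

*Moreover, let $0<\sigma_1<\sigma$. There is a constant $K_1$ such that $E(t)\le K_1e^{-2\sigma_1t}E(0)$ for all solutions on all but finitely many meshes of the sequence, and for all solutions of the PDE.*

*Proof.* The proof of Lemma 6.1 shows that $\sigma>0$.

**Step 1: the sharp form of Theorem 4.3.** As $\omega\to\infty$, we have $k^2\Phi_0'(k^2)/\Phi_0(k^2)\to1$, so $\eta\to0$. For $k/2\le\mu\le2k$, (4.1) gives $\mu\Lambda(\mu)\ge k\Lambda(k)/2$. By Lemma 4.1 and (4.5),

$$
|\alpha|\le e^{-k\Lambda(k)/25}+\eta,\qquad\delta(k)|\alpha|\le K/k+L\eta.
$$

Therefore (4.10), (4.12) and (4.13) yield

$$
\frac{\mathcal E}{\omega^2}=\delta(k)\Big[\frac{\zeta^2}4+(f+\gamma\zeta)^2\Big]+o(1)(\zeta^2+f^2)\qquad(\omega\to\infty).\tag{6.1}
$$

This holds for the PDE, and uniformly over all meshes.

**Step 2: the high eigenvalues of the PDE.** For the PDE, $\delta=L$ and $\beta_\ell=\tanh(\rho_\ell kL)$. By (4.4) and (4.5),

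$$\sum_{\ell\ge1}w_\ell|\rho_\ell^{-1}-1|\le\sqrt\eta,\qquad \sum_{\rm far}w_\ell/\rho_\ell\le\sqrt\eta .$$

Also $\beta_\ell\to1$ uniformly over the near indices. Thus $\gamma\to\frac12$, and (6.1) applied to $u_n$ gives $\zeta_n^2\to4/L$.

By (4.15) and dominated convergence, $\sum_{j\ne n}|\omega_j-\omega_n|^{-1}\to0$. Hence

$$
\lambda\big(1+\xi G(i\omega_n+\lambda)\big)\to\lambda+2\xi/L
$$

locally uniformly in $\lambda$. By Hurwitz's theorem, $1+\xi G$ has zeros at $i\omega_n-2\xi/L+o(1)$. Each such zero $\lambda$ is an eigenvalue of $\mathcal A$, with the slope $u=\sum\zeta_ju_j/(\lambda^2+\omega_j^2)$. So $\sigma\le2\xi/L$. For a single layer, this asymptote is classical; see [5].

**Step 3: there are no spurious slow modes.** Let $\lambda_j$ be the eigenvalues of $\mathcal A_h$, with multiplicities. By (3.3),

$$
\Theta(\lambda)=\frac{\det(\lambda+\mathcal A_h^*)}{\det(\lambda-\mathcal A_h)}=\prod_j\frac{\lambda+\bar\lambda_j}{\lambda-\lambda_j},\qquad D(\omega)=\sum_j\frac{2|\operatorname{Re}\lambda_j|}{|i\omega-\lambda_j|^2}.\tag{6.2}
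$$

Fix $L_1>L$. Use (6.1) with $F=1$, $\delta\le L$ and $0\le\gamma\le\frac12$. Since $\omega^2f^2=1/\Phi_0(k^2)\to0$, there is an $\Omega$, independent of the mesh, such that

$$M'(\omega)\le\frac{L_1}2\big(M(\omega)^2+\xi^{-2}\big)\qquad\text{for }|\omega|\ge\Omega .$$

That is, $D(\omega)\le L_1/\xi$ there. Evaluating (6.2) at $\omega=\operatorname{Im}\lambda_j$ gives

$$
|\operatorname{Im}\lambda_j|\ge\Omega\quad\Longrightarrow\quad\operatorname{Re}\lambda_j\le-2\xi/L_1.
$$

By Lemma 6.1, the compact operators $\mathcal A_h^{-1}\Pi$ converge in norm. Therefore each eigenvalue of $\mathcal A$ is a limit of discrete eigenvalues, which gives $\limsup\sigma_h\le\sigma$. Likewise, each finite limit point of discrete eigenvalues is an eigenvalue of $\mathcal A$. Hence

$$\liminf\sigma_h\ge\min\{\sigma,2\xi/L_1\}.$$

Letting $L_1\downarrow L$ and using Step 2 proves $\sigma_h\to\sigma$.

**Step 4: the uniform constant.** Fix $\sigma_2\in(\sigma_1,\sigma)$, and discard the finitely many meshes with $\sigma_h<\sigma_2$. For $\lambda=-\sigma_1+i\omega$, (6.2) and (5.2) give

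$$
\log|\Theta(\lambda)|\le\sum_j\frac{2\sigma_1|\operatorname{Re}\lambda_j|}{|\lambda-\lambda_j|^2}\le\frac{\sigma_1D_*}{(1-\sigma_1/\sigma_2)^2}.
$$

Let $\mathcal R=(\lambda+\mathcal A_h^*)^{-1}$. By dissipativity, $\|\mathcal R\|\le1/\sigma_1$. The vector $\mathbf x=\mathcal Rb$ satisfies $\sigma_1\|\mathbf x\|^2+\xi|b^*\mathbf x|^2\le|b^*\mathbf x|$. Hence $\|\mathcal Rb\|^2\le1/(4\xi\sigma_1)$, and the same bound holds for $\|\mathcal R^*b\|^2$. By (5.3),

$$
(\lambda-\mathcal A_h)^{-1}=\mathcal R-2\xi\,\Theta(\lambda)\,\mathcal Rbb^*\mathcal R.
$$

The resolvents are therefore uniformly bounded on the line $\operatorname{Re}\lambda=-\sigma_1$. By the maximum principle, they are uniformly bounded to its right as well.

By the Gearhart–Prüss theorem [22], a Hilbert space semigroup whose resolvent is bounded on $\operatorname{Re}\lambda\ge-\sigma_1$ is $O(e^{-\sigma_1t})$. Apply it to the direct sum of the semigroups $e^{t\mathcal A_h}$ to obtain $K_1$. The estimate passes to the PDE by Lemma 6.1. ∎

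## 7. Conclusions and Future Directions

When all equations of the Mead–Marcus cantilever are reduced to first order, a single tip velocity sensor observes and stabilizes the reduced model on every mesh. No condition on the number of layers or on the material constants is needed. The semi-discrete model also predicts the exact decay rate of the beam in the limit of refinement.

The uniformity in the stiffness law is what makes the fully discrete result possible, since the added compliance only replaces one law by another. The price is a conditional consistency, $\tau/h\to0$, as in the Du Fort–Frankel scheme [7].

The absolute constants obtained here are far from optimal, and the analysis relies on constant coefficients and undamped cores. Theorems 5.2 and 6.2 are proved only for continuous time, and their fully discrete versions remain open. Another direction is the Rao–Nakra model [13], in which several waves propagate at each frequency and Lemma 4.2 must be replaced.

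## References

[1] A. K. Aydın, A propagation condition for uniform boundary observability of semi-discrete wave equations in one dimension, arXiv:2612.47355.

[2] A. K. Aydin, M. Z. Haider and A. Ö. Özer, A new semi-discretization of the fully clamped Euler–Bernoulli beam preserving boundary observability uniformly, *IEEE Control Syst. Lett.* 8 (2024), 2955–2960.

[3] H. T. Banks, K. Ito and C. Wang, Exponentially stable approximations of weakly damped wave equations, in *Estimation and Control of Distributed Parameter Systems*, Birkhäuser, 1991, 1–33.

[4] C. Castro and S. Micu, Boundary controllability of a linear semi-discrete 1-D wave equation derived from a mixed finite element method, *Numer. Math.* 102 (2006).

[5] F. Conrad and Ö. Morgül, On the stabilization of a flexible beam with a tip mass, *SIAM J. Control Optim.* 36 (1998).

[6] M. G. de Bruin, E. B. Saff and R. S. Varga, On the zeros of generalized Bessel polynomials I, *Indag. Math.* 43 (1981).

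[7] E. C. Du Fort and S. P. Frankel, Stability conditions in the numerical treatment of parabolic differential equations, *Math. Tables Aids Comput.* 7 (1953).

[8] K. M. Dyakonov, Differentiation in star-invariant subspaces I, *J. Funct. Anal.* 192 (2002).

[9] S. Ervedoza, Observability properties of a semi-discrete 1d wave equation derived from a mixed finite element method on nonuniform meshes, *ESAIM Control Optim. Calc. Var.* 16 (2010).

[10] S. Ervedoza, C. Zheng and E. Zuazua, On the observability of time-discrete conservative linear systems, *J. Funct. Anal.* 254 (2008).

[11] S. Ervedoza and E. Zuazua, Uniformly exponentially stable approximations for a class of damped systems, *J. Math. Pures Appl.* 91 (2009).

[12] S. N. Ethier and T. G. Kurtz, *Markov Processes: Characterization and Convergence*, Wiley, 1986.

[13] A. Ö. Özer and S. W. Hansen, Uniform stabilization of a multilayer Rao–Nakra sandwich beam, arXiv:1311.2662.

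[14] J. Frank and S. Reich, On spurious reflections, nonuniform grids and finite difference discretizations of wave equations, CWI report, 2004.

[15] E. Hairer and G. Wanner, *Solving Ordinary Differential Equations II*, 2nd ed., Springer, 1996.

[16] S. W. Hansen, Several related models for multilayer sandwich plates, *Math. Models Methods Appl. Sci.* 14 (2004).

[17] J. A. Infante and E. Zuazua, Boundary observability for the space semi-discretizations of the 1-D wave equation, *M2AN Math. Model. Numer. Anal.* 33 (1999).

[18] M. Kwaśnicki, Spectral analysis of subordinate Brownian motions on the half-line, *Studia Math.* 206 (2011).

[19] J. Liu and B.-Z. Guo, A novel semi-discrete scheme preserving uniformly exponential stability for an Euler–Bernoulli beam, *Systems Control Lett.* 134 (2019).

[20] D. J. Mead and S. Markus, The forced vibration of a three-layer, damped sandwich beam with arbitrary boundary conditions, *J. Sound Vib.* 10 (1969).

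[21] A. Ö. Özer and A. K. Aydin, A novel sensor design for a cantilevered Mead–Marcus-type sandwich beam model by the order-reduction technique, arXiv:2306.12065.

[22] J. Prüss, On the spectrum of $C_0$-semigroups, *Trans. Amer. Math. Soc.* 284 (1984).

[23] T. I. Seidman, S. A. Avdonin and S. A. Ivanov, The "window problem" for series of complex exponentials, *J. Fourier Anal. Appl.* 6 (2000).
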